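# WHEN THE GAP FUNCTION IS AN EXACT PENALTY IN GENERALIZED BILEVEL OPTIMAL CONTROL: AN ALMOST EVERYWHERE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leader who steers a system with a pure state constraint and a follower who solves a variational inequality parametrized by the final state. Pontryagin conditions for this problem have been derived by assuming that the gap function is an exact penalty. We examine this assumption for almost every constant shift of the follower's data and linear tilt of the leader's cost. The dynamics and the state constraint need only be continuous. The other data are smooth, and the follower's constraints are convex. We treat local minimizers at which the follower has a bounded feasible set, a Slater point and nonsingular Karush–Kuhn–Tucker matrices. If the follower's constraints are real analytic in its own variable, the gap function is exact if and only if the face exposed by the follower's operator has the same dimension as the critical cone. Without analyticity, a linearized gap function is exact at all these minimizers. For smooth dynamics and state constraint and a compact control set, we deduce a maximum principle with no calmness assumption.

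**Keywords.** Exact penalty; Gap function; Generalized bilevel programming; Maximum principle; Partial calmness.

**2020 Mathematics Subject Classification.** 49K15, 49J52, 90C31, 90C33.

## 1. Introduction

Optimality conditions for bilevel problems are often obtained by writing the lower level as one scalar constraint and moving that constraint into the cost. The property that justifies this step is partial calmness [1, 2]. Benita, Dempe, and Mehlitz [3] used it for a state-constrained control problem whose final state parametrizes a convex program. El Idrissi, Lafhim, and Ouakrim [4] replaced the program by a variational inequality and the value function by the gap function. Their maximum principle involves points of the face on which the gap is attained, and they argued that these points carry information that the value function misses. This raises a question: for which followers does the gap function actually provide an exact penalty?

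The usual sufficient conditions are error bounds [2, 4]. Marcotte and Zhu [5] obtained one for strongly monotone followers on a fixed polytope under a geometric stability condition. Kalmoun [6] recently gave sharp penalty thresholds in that setting, together with examples in which exactness fails. For the value function, partial calmness is known to be restrictive [7].

Another approach is to ask what holds for typical data [8]. Generic constraint qualifications for complementarity and bilevel problems were established in [9, 10], and complementarity penalties are exact under such qualifications and second-order conditions [11]. Ke, Yao, Ye, and Zhang [12] proved generic partial calmness of a combined program with a scalar leader. Jiang, He, Hong, and Zhang [13] showed that the follower is typically nondegenerate at almost every decision of the leader, but need not be so at every decision. These works rest on smooth finite-dimensional descriptions, and [14] rests on semialgebraicity. Neither is available for the set of final states, which under a pure state constraint can be an arbitrary compact set (see Example 5.1).

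In this paper, we answer the question for almost every shift and tilt of the data, with no controllability or constraint qualification for the leader. We consider minimizers at which the follower has a bounded feasible set, a Slater point and nonsingular Karush–Kuhn–Tucker matrices. Its active gradients may be dependent and may change rank, and strict complementarity may fail. Theorem 3.3 shows that exactness is then governed by the flatness of the exposed face. For polytopes, the gap function is exact, even where the error bound of [4] fails. For a single strictly convex constraint in dimension at least two, it is exact only where the follower's operator vanishes. A gap function with linearized constraints, an idea that goes back to Taji and Fukushima [15], is exact in all these cases. To our knowledge, neither the criterion nor this last statement was known.

Section 2 collects the tools. Section 3 states the problem and proves the criterion. Section 4 derives Pontryagin conditions and gives an example. Section 5 discusses the hypotheses, and Section 6 concludes.

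## 2. Preliminaries

**2.1. Basic tools.** Norms on $\mathbb R^N$ are Euclidean, $|E|$ is the Lebesgue measure of a set $E$, and $C$ is a constant that may change from line to line. A relation holds *approximately* as $\pi'\to\pi$ if it holds along a measurable set of density one at $\pi$. A function $V$ has the *approximate gradient* $\zeta$ at $\pi$ if, approximately,
$$V(\pi')=V(\pi)+\langle\zeta,\pi'-\pi\rangle+o(|\pi'-\pi|).$$
A set of density one at $\pi$ meets every open cone with vertex $\pi$ arbitrarily near $\pi$. Hence a linear form in $\pi'-\pi$ that is approximately at most $o(|\pi'-\pi|)$ is zero.

Let $M\subset\mathbb R^N$ be nonempty and compact, let $f$ be continuous on $M$, and put $f_v=f+\langle v,\cdot\rangle$. For $c>0$, let $Q_c$ be the closed set of those $v$ for which some $X(v)\in M$ satisfies
$$f_v(X)\ge f_v(X(v))+c|X-X(v)|^2\qquad\text{for all }X\in M.$$
Adding two such inequalities gives
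$$2c|X(v')-X(v)|^2\le\langle v-v',X(v')-X(v)\rangle\qquad(v,v'\in Q_c).\tag{2.1}$$
Thus $X(\cdot)$ is Lipschitz on $Q_c$ with constant $1/(2c)$. The first lemma is well known; compare [16].

**Lemma 2.1.** *Almost every $v$ belongs to some $Q_c$.*

*Proof.* The function $V(v)=\min_Mf_v$ is concave and Lipschitz. By Alexandrov's theorem, for almost every $v$ there is $C>0$ with $V(v+h)\ge V(v)+\langle\nabla V(v),h\rangle-C|h|^2$ for all $h$. For $X\in M$, we also have $V(v+h)\le f_v(X)+\langle h,X\rangle$. Taking $h=(\nabla V(v)-X)/(2C)$ gives $f_v(X)\ge V(v)+|X-\nabla V(v)|^2/(4C)$. ∎

The next lemma is a Steinhaus-type argument. It takes the place of Sard's theorem.

**Lemma 2.2.** *Let $E\subset Q_c$ be compact with $|E|>0$. Let $H$ be an $\mathbb R^k$-valued $C^2$ map defined near $X(E)$ and vanishing on $X(E)$. There are $v\in E$ and $\delta>0$ such that, for more than half of the $\gamma$ in the ball $\{|\gamma|<\delta\}$, the vector $v'=v+\nabla H(X(v))^\top\gamma$ lies in $E$ and $X(v')=X(v)$.*

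*Proof.* Put $T_\gamma v=v+\nabla H(X(v))^\top\gamma$. Since $X(\cdot)$ is Lipschitz, $|T_\gamma v_1-T_\gamma v_2|\ge|v_1-v_2|/2$ on $E$ for small $\gamma$. Moreover, $T_\gamma(E)$ lies in the $C|\gamma|$-neighborhood $E_\gamma$ of $E$. Therefore
$$|\{v\in E:T_\gamma v\notin E\}|\le2^N|E_\gamma\setminus E|\to0\qquad(\gamma\to0).$$
For small $\delta$, Fubini's theorem gives $v\in E$ such that $v'=T_\gamma v\in E$ for more than half of the $\gamma$. Since $H$ vanishes at $X=X(v)$ and $X'=X(v')$, (2.1) yields
$$2c|X'-X|^2\le-\langle\gamma,\nabla H(X)(X'-X)\rangle\le C\delta|X'-X|^2.$$
So $X'=X$ if $\delta$ is small. ∎

Generic strict complementarity is known for convex and for semialgebraic problems [14, 17]. The following version holds on any compact set.

**Lemma 2.3.** *Let $\psi\in C^2(\mathbb R^N)$. For almost every $v$ with $\psi(X(v))=0$, there is $c'>0$ such that $f_v-f_v(X(v))\ge c'|\psi|$ on $M$.*

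*Proof.* Otherwise some compact $E\subset Q_c$ of positive measure consists of exceptions. Apply Lemma 2.2 with $H=\psi$. We find $v\in E$ and $\gamma>0$ such that $X^*=X(v)$ is also the minimizer for both tilts $v\pm\gamma\nabla\psi(X^*)$. Hence, on $M$,
$$f_v(X)-f_v(X^*)\ge\gamma|\langle\nabla\psi(X^*),X-X^*\rangle|\ge\gamma|\psi(X)|-C|X-X^*|^2.$$
As $v\in Q_c$, the last term is controlled by the left side. So $v$ is not an exception. ∎

**Lemma 2.4.** *Let $V$ be a measurable real function on a measurable set $E\subset\mathbb R^k$. Suppose that each $\pi\in E$ admits a nonempty open convex cone $\Gamma$ and a constant $C$ such that $V(\pi')\le V(\pi)+C|\pi'-\pi|$ for all $\pi'\in E\cap(\pi+\Gamma)$ near $\pi$. Then $V$ has an approximate gradient at almost every point of $E$.*

*Proof.* Replace $\Gamma$ by a subcone $\Gamma_0$ generated by a rational basis, and choose a rational linear form $\ell\ge C|\cdot|$ on $\Gamma_0$. This splits $E$ into countably many sets $E'$, on each of which $\ell-V$ is bounded and nondecreasing along a fixed $\Gamma_0$. Put
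$$\psi(\pi')=\sup\{(\ell-V)(\pi):\pi\in E',\ \pi'-\pi\in\Gamma_0\},$$
where the empty supremum is $\inf_{E'}(\ell-V)$. In the chosen basis, $\psi$ is nondecreasing in each coordinate. Such a function is measurable and differentiable almost everywhere [18]. The measurable set $\{V=\ell-\psi\}$ contains $E'$, and almost all its points are density points. ∎

**2.2. Optimal control problems with pure state constraints.** Let $\mathscr X$ be the set of all $x\in W^{1,1}([t_i,t_f],\mathbb R^n)$ for which some measurable control $u$ satisfies
$$\dot x=\phi(t,x,u),\quad u(t)\in\mathscr U\ \text{ a.e.},\qquad x(t_i)=x_0,\qquad g(t,x(t))\le0\ \text{ for all }t.\tag{2.2}$$
We assume throughout:

$(H_1)$ $\phi$ and the scalar function $g$ are continuous, and $\mathscr U\subset\mathbb R^m$ is a Borel set.

The pairs $(x,u)$ satisfying (2.2) form a Borel subset of $W^{1,1}\times L^0$, so $\mathscr X$ is a Souslin set. Only in Section 4 do we also assume:

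$(H_1')$ $\mathscr U$ is compact, and $\nabla_x\phi$ and $\nabla_xg$ exist and are continuous.

**Theorem 2.5** ([19, Theorem 9.3.1]). *Assume $(H_1)$ and $(H_1')$. Let $\Phi$ be $C^1$, and let $x^*$, with control $u^*$, be a $W^{1,1}$-local minimizer of $\Phi(x(t_f))$ over $\mathscr X$. Then there are $p\in W^{1,1}$, a measure $\mu\ge0$ and $\tau\ge0$ such that $-R(t_f)=\tau\nabla\Phi(x^*(t_f))$ and*

- $(P_1)$ *$(p,\mu,\tau)\ne0$;*
- $(P_2)$ *$-\dot p(t)=\nabla_x\phi(t,x^*(t),u^*(t))^\top R(t)$ almost everywhere;*
- $(P_3)$ *$u^*(t)$ maximizes $\langle R(t),\phi(t,x^*(t),\cdot)\rangle$ over $\mathscr U$ almost everywhere;*
- $(P_4)$ *$\operatorname{supp}\mu\subset\{t:g(t,x^*(t))=0\}$.*

*Here $R(t)=p(t)+\int_{[t_i,t)}\nabla_xg(r,x^*(r))\,\mu(dr)$, with the interval closed when $t=t_f$.*

## 3. The Problem and Its Reformulation

**3.1. The problem and the main result.** Write $X=(a,y)\in\mathbb R^n\times\mathbb R^d$, where $a$ stands for the final state. We assume:

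$(H_2)$ $f:\mathbb R^{n+d}\to\mathbb R$ is $C^1$, $F:\mathbb R^{n+d}\to\mathbb R^d$ is $C^2$, $G:\mathbb R^{n+d}\to\mathbb R^q$ is $C^4$, and each $G_i(a,\cdot)$ is convex.

For a shift $\pi=(b,s)\in\mathbb R^d\times\mathbb R^q$, define
$$K_s(a)=\{y:G(a,y)\le s\},\qquad\varphi_\pi(X)=\sup_{z\in K_s(a)}\langle F(X)-b,y-z\rangle .$$
The follower's solution set is $S_\pi(a)=\{y\in K_s(a):\varphi_\pi(a,y)=0\}$. For a tilt $v\in\mathbb R^{n+d}$, consider
$$\min\ f_v(x(t_f),y)\quad\text{subject to}\quad x\in\mathscr X,\quad y\in S_\pi(x(t_f)).\tag{GBOCP$_{\pi,v}$}$$
The problem of [4] is the case $(\pi,v)=0$. As there, local minimizers $(x^*,y^*)$ are taken in the norm of $W^{1,1}\times\mathbb R^d$. We write $X^*=(a^*,y^*)=(x^*(t_f),y^*)$.

Let $y\in S_\pi(a)$, and let $I=\{i:G_i(X)=s_i\}$. Put $L(X,\eta)=F(X)+\nabla_yG(X)^\top\eta$. A *multiplier* is a vector $\eta\ge0$ supported in $I$ with $L(X,\eta)=b$. The *exposed face* and the *critical cone* are
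$$\Lambda=\{z\in K_s(a):\langle F(X)-b,z-y\rangle=0\},$$
$$\mathscr C=\{e:\langle\nabla_yG_i(X),e\rangle\le0\ (i\in I),\ \langle F(X)-b,e\rangle=0\}.$$
Thus $\Lambda$ is the set on which the gap is attained, and $\Lambda-y\subset\mathscr C$.

**Definition 3.1.** The solution $(X,\pi)$ is *regular* if the following hold.

- $(R_1)$ $K_s(a)$ is bounded and contains a point $\hat y$ with $G(a,\hat y)<s$.
- $(R_2)$ Whenever $\eta$ is a multiplier, $\operatorname{supp}\eta\subset J\subset I$, and $\nabla_yG_J(X)$ has independent rows, the following matrix is nonsingular:
$$\begin{pmatrix}\nabla_yL(X,\eta)&\nabla_yG_J(X)^\top\\ \nabla_yG_J(X)&0\end{pmatrix}.$$

A local minimizer is regular if $(X^*,\pi)$ is.

Condition $(R_2)$ holds whenever $\nabla_yF(X)$ is positive definite. It is the strong coherent orientation condition of [20] without the requirement on signs.

For $y\in K_s(a)$, put $\sigma=s-G(X)$. The *linearized gap* is
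$$\rho_\pi(X)=\max_{|e|\le1,\ \nabla_yG(X)e\le\sigma}\langle b-F(X),e\rangle=\min_{\eta\ge0}\big\{|L(X,\eta)-b|+\langle\eta,\sigma\rangle\big\},\tag{3.1}$$
where the second equality is convex duality. Under $(R_1)$, it vanishes exactly when $y\in S_\pi(a)$.

**Definition 3.2.** A function $\psi\in\{\varphi_\pi,\rho_\pi\}$ is *exact* at $(x^*,y^*)$ if, for some $\beta>0$,
$$f_v(x(t_f),y)+\beta\psi(x(t_f),y)\ge f_v(X^*)$$
for all $x\in\mathscr X$ near $x^*$ and all $y\in K_s(x(t_f))$ near $y^*$.

Under $(R_1)$, $\varphi_\pi$ is continuous, so its exactness is the partial calmness of [4, Definition 3.3].

**Theorem 3.3.** *Assume $(H_1)$ and $(H_2)$. There is a null set $\mathscr N$ such that, for $(\pi,v)\notin\mathscr N$, the following hold at every regular local minimizer of $(\mathrm{GBOCP}_{\pi,v})$.*

1. *The linearized gap $\rho_\pi$ is exact.*
2. *We have* (a) $\Rightarrow$ (b) $\Rightarrow$ (c), *where*
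   - (a) *$\mathscr C$ is the closure of the cone generated by $\Lambda-y^*$;*
   - (b) *the gap function $\varphi_\pi$ is exact;*
   - (c) *$\dim\Lambda=\dim\mathscr C$.*
3. *If $G(a^*,\cdot)$ is real analytic, then* (a), (b) *and* (c) *are equivalent.*

**Corollary 3.4.** *Consider a regular local minimizer with $(\pi,v)\notin\mathscr N$. If $G(a^*,\cdot)$ is affine, then $\varphi_\pi$ is exact. If $q=1$, $d\ge2$ and $G(a^*,\cdot)$ is strictly convex, then $\varphi_\pi$ is exact if and only if $F(X^*)=b$.*

*Proof.* Condition (a) holds for polytopes. It also holds when $F(X^*)=b$, since then $\Lambda=K_s(a^*)$. In the remaining case, $\Lambda=\{y^*\}$ and $\mathscr C$ is a hyperplane, so (c) fails. ∎

**3.2. Reduction to finite dimensions.** By convexity, $(R_1)$ is an open condition in $(a,s)$. Where it holds, $K$ is continuous and locally bounded, $\varphi$ is continuous, the set of maximizers defining $\varphi$ has a closed graph, and every solution has a multiplier. Locally uniformly, we also have
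$$\operatorname{dist}(z,K_s(a))\le C\max_i(G_i(a,z)-s_i)_+\qquad\text{for bounded }z,\tag{3.2}$$
$$|\eta|\le C\big(|\nabla_yG(X)^\top\eta|+\langle\eta,s-G(X)\rangle\big)\qquad\text{for }\eta\ge0,\ y\in K_s(a).\tag{3.3}$$
For (3.2), move $z$ toward $\hat y$. For (3.3), multiply $\langle\nabla_yG_i(X),\hat y-y\rangle\le G_i(a,\hat y)-G_i(X)$ by $\eta_i$ and sum.

A *cell* consists of a bounded Souslin set $A\subset\mathbb R^n$ and closed balls $B\subset\mathbb R^d$, $\Sigma\subset\mathbb R^q$ such that $(R_1)$ holds on $\overline A\times\Sigma$. For $s\in\Sigma$, put
$$M(\pi)=\{(a,y)\in A\times B:y\in S_\pi(a)\},\qquad V(\pi,v)=\inf_{M(\pi)}f_v .$$
Let $\mathscr P$ be the set of $(\pi,v)$ with $s\in\operatorname{int}\Sigma$ for which the infimum is attained at a regular solution with $y\in\operatorname{int}B$. By Lemma 2.1, after a null set is discarded, this point is the unique minimizer $X(\pi,v)$ of $f_v$ on $\overline{M(\pi)}$.

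Take $A=\{x(t_f):x\in\mathscr X\cap O\}$, where $O$ runs through a countable base of balls of $W^{1,1}$, and take $B,\Sigma$ with rational centers and radii. This gives countably many cells. For any regular local minimizer, $O\times B$ can be chosen as an arbitrarily small neighborhood of $(x^*,y^*)$. Then $X^*$ minimizes $f_v$ on $M(\pi)$. It therefore suffices to work in one cell and to let $\mathscr N$ be the union of the exceptional sets.

We record why Fubini's theorem applies below. The graph of $M$ is Souslin, so $\pi\mapsto\overline{M(\pi)}$ is Lebesgue measurable, and it is Borel off a null set. There, $V$ and $X=\nabla_vV$ are Borel, and the condition $X(\pi,v)\in M(\pi)$ defines a Souslin set. The other conditions that we use are of three kinds:

- inequalities on $\overline{M(\pi)}$, which can be tested on countably many measurable selections;
- conditions on regularity, $\Lambda$ and $\mathscr C$, which are Boolean combinations of projections of $\sigma$-compact sets;
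- densities and approximate limits in $\pi$, which are expressed by countably many measures of sections.

All of them define measurable sets.

**3.3. Growth that is stable under shifts.** Consider the matrix with rows $\nabla_yG_1(X),\dots,\nabla_yG_q(X),F(X)-b$. Its minors, together with the slacks $s_i-G_i(X)$, will be called *structure functions*. They are $C^2$ in $X$ and affine in $\pi$.

Fix a regular solution $(X^*,\pi)$ with active set $I$. Let $\Delta(X,\pi')$ be the sum of $|\psi(X,\pi')|$ over the structure functions $\psi$ that vanish at $(X^*,\pi)$. It is locally Lipschitz, and it is convex in $\pi'$.

Suppose that the rows of $\nabla_yG_J(X^*)$ are independent and that another row of the matrix lies in their span at $(X^*,\pi)$. Then, near $(X^*,\pi)$,
$$\text{that row is within }C\Delta(X,\pi')\text{ of the row space of }\nabla_yG_J(X).\tag{3.4}$$
Indeed, the squared distance is a quotient of Gram determinants. By the Cauchy–Binet formula, its numerator is a sum of squares of minors that occur in $\Delta$.

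Let $\mathscr J$ be the family of sets $J\subset I$ whose gradients are independent at $X^*$ and which contain the support of a multiplier $\eta^J$. This multiplier is unique, and $\mathscr J\neq\emptyset$ by Carathéodory's theorem. For $J\in\mathscr J$ and $\omega\in\mathbb R^q$, let $\omega_J$ and $\omega_{J^c}$ be the two parts of $\omega$, extended by zeros, and put
$$\Psi^J_a(y,\omega)=\big(L(a,y,\omega_J),\ G(a,y)+\omega_{J^c}\big).$$
If $\omega\ge0$, then $y\in S_{\pi'}(a)$ for $\pi'=\Psi^J_a(y,\omega)$. With $\omega^J=\eta^J+s-G(X^*)$, we have $\Psi_{a^*}^J(y^*,\omega^J)=\pi$, and the derivative at this point is invertible by $(R_2)$. Hence $\Psi^J_a$ is a bi-Lipschitz diffeomorphism on a fixed ball around $(y^*,\omega^J)$, uniformly for $a$ near $a^*$.

The next lemma handles changes of rank. It shows that every nearby solution is an average of solutions that are visible from any set of density one.

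**Lemma 3.5.** *Let $X^*\in M(\pi)$ be regular, with $y^*\in\operatorname{int}B$ and $s\in\operatorname{int}\Sigma$. Let $E\ni\pi$ have density one at $\pi$, and let $\varepsilon>0$. If $X=(a,y)\in M(\pi')$ and $(X,\pi')$ is close enough to $(X^*,\pi)$, then $\pi'$ is a convex combination of points $\pi_j$ with*
$$|\pi_j-\pi'|\le C\Delta(X,\pi'),$$
*where $C$ does not depend on $\varepsilon$. Moreover, there are $\hat\pi_j\in E$ and $(a,\hat y_j)\in M(\hat\pi_j)$ with*
$$|\hat\pi_j-\pi_j|+|\hat y_j-y|\le\varepsilon|\pi_j-\pi|.$$

*Proof.* Let $\eta$ be a multiplier at $(X,\pi')$, where $\pi'=(b',s')$. It is supported in $I$ and bounded by (3.3).

Suppose that the gradients indexed by $\operatorname{supp}\eta$ are dependent at $X^*$. Choose a minimal dependent subset, and project one of its gradients at $X$ onto the span of the others. By (3.4), this gives a vector $\kappa(X)$, continuous in $X$ and supported in the subset, with one entry equal to $1$ and
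$$|\nabla_yG(X)^\top\kappa(X)|\le C\Delta(X,\pi').$$
Since $\nabla_yG(X^*)^\top\kappa(X^*)=0$, (3.3) shows that $\kappa(X^*)$ has a negative entry. Thus the line $\eta+\mathbb R\kappa(X)$ meets $\mathbb R^q_+$ in a segment of bounded length, whose endpoints have smaller supports than $\eta$.

After at most $q$ rounds, $\eta$ is a convex combination of bounded vectors $\eta^j\ge0$. Their supports lie in $\operatorname{supp}\eta$ and index gradients that are independent at $X^*$, and $|\nabla_yG(X)^\top(\eta^j-\eta)|\le C\Delta(X,\pi')$. The points $\pi_j=(L(X,\eta^j),s')$ satisfy the first assertion.

As $(X,\pi')\to(X^*,\pi)$, every cluster point of $\eta^j$ is a multiplier at $(X^*,\pi)$. Hence, close to $(X^*,\pi)$, the set $J=\operatorname{supp}\eta^j$ belongs to $\mathscr J$, and $\omega=\eta^j+s'-G(X)$ is near $\omega^J$. Note that $\pi_j=\Psi^J_a(y,\omega)$.

If $\pi_j=\pi$, take $\hat\pi_j=\pi$ and $\hat y_j=y$. Otherwise, consider the image under $\Psi_a^J$ of
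$$\{(\tilde y,\tilde\omega):|\tilde y-y|\le\delta,\ \omega_i\le\tilde\omega_i\le\omega_i+\delta\text{ for all }i\}.$$
It has measure at least $\delta^{d+q}/C$ and lies within $C\delta$ of $\pi_j$. Take for $\delta$ a small fixed multiple of $\varepsilon|\pi_j-\pi|$. By density, the image meets $E$ once $\pi_j$ is near $\pi$. This gives $\hat\pi_j$ and $\hat y_j$. ∎

**Proposition 3.6.** *For almost every $(\pi,v)\in\mathscr P$, the function $V(\cdot,v)$ has an approximate gradient $\zeta=(w,\xi)\in\mathbb R^d\times\mathbb R^q$ at $\pi$. With $X^*=X(\pi,v)$, there is $c>0$ such that*
$$f_v(X)-f_v(X^*)\ge c\big(|X-X^*|^2+\Delta(X,\pi')\big)+\langle\zeta,\pi'-\pi\rangle-o(|\pi'-\pi|)\tag{3.5}$$
*for $X\in M(\pi')$, as $(X,\pi')\to(X^*,\pi)$. Moreover, approximately as $\pi'\to\pi$,*
$$|X(\pi',v)-X^*|^2=o(|\pi'-\pi|).\tag{3.6}$$

*Proof. Step 1: the approximate gradient.* Let $(\pi,v)\in\mathscr P$ and $J\in\mathscr J$. The image under $\Psi^J_{a^*}$ of the nearby points with $\omega\ge0$ contains a truncated open cone with vertex $\pi$. For $\pi'$ in this cone, there is $(a^*,y')\in M(\pi')$ with $|y'-y^*|\le C|\pi'-\pi|$. Hence $V(\pi',v)\le V(\pi,v)+C|\pi'-\pi|$. Lemma 2.4 and Fubini's theorem give $\zeta$ almost everywhere on $\mathscr P$.

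*Step 2: inequality (3.5) without the quadratic term.* Apply Lemma 2.3 to each $\overline{M(\pi)}$ and each structure function. Up to a null set, $\mathscr P$ is then a countable union of measurable sets $D$ with the following property. The structure functions vanishing at $(X(\pi,v),\pi)$ are the same throughout $D$, and, for one $c>0$,
$$f_v\ge V(\pi,v)+c\Delta(\cdot,\pi)\quad\text{on }M(\pi),\qquad(\pi,v)\in D.\tag{3.7}$$
For almost every $(\pi,v)\in D$, the section $\{\pi':(\pi',v)\in D\}$ contains a set $E\ni\pi$ of density one at $\pi$, along which $V(\cdot,v)$ has the gradient $\zeta$.

Use Lemma 3.5 with this $E$, and apply (3.7) at $\hat\pi_j$ to the point $(a,\hat y_j)$. Since $f_v$ and $\Delta$ are locally Lipschitz,
$$f_v(X)\ge f_v(X^*)+\langle\zeta,\pi_j-\pi\rangle+c\Delta(X,\pi_j)-C\varepsilon|\pi_j-\pi|.$$
Average over $j$. Use the convexity of $\Delta(X,\cdot)$ and the bound $|\pi_j-\pi|\le|\pi'-\pi|+C\Delta(X,\pi')$. For small $\varepsilon$, we get
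$$f_v(X)-f_v(X^*)\ge\langle\zeta,\pi'-\pi\rangle+\tfrac c2\Delta(X,\pi')-C\varepsilon|\pi'-\pi|,$$
which is the claim.

*Step 3: the quadratic term.* For $k\in\mathbb N$, Step 2 applies to $f^k=f-|\cdot|^2/k$ outside a null set $N_k$. Consider the $(\pi,v)\in\mathscr P$ for which $v\in Q_{2/k}$ relative to $\overline{M(\pi)}$, and put $\tilde v=v+2X(\pi,v)/k$. Then
$$f^k_{\tilde v}=f_v-|\cdot-X^*|^2/k+\text{const},$$
and this function also has the unique minimizer $X^*$. For fixed $\pi$, (2.1) gives $|\tilde v_1-\tilde v_2|\ge|v_1-v_2|/2$. So the map $v\mapsto\tilde v$ has a Lipschitz inverse, and $(\pi,\tilde v)\notin N_k$ for almost every such $(\pi,v)$. By Lemma 2.1, (3.5) holds almost everywhere on $\mathscr P$ with some vector $\tilde\zeta$ in place of $\zeta$.

Almost everywhere, $X(\cdot,v)$ is approximately continuous at $\pi$. Substituting $X=X(\pi',v)$ gives, approximately,
$$\langle\zeta-\tilde\zeta,\pi'-\pi\rangle\ge c|X(\pi',v)-X^*|^2-o(|\pi'-\pi|).$$
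Hence $\tilde\zeta=\zeta$, and (3.6) follows. ∎

Reading multipliers off the value function is a classical device [21]. Here it gives, for every multiplier $\eta$ at $(X^*,\pi)$,
$$w\in\mathscr C,\qquad\xi_i=0\ \ (i\notin I),\qquad\xi_i\le-c\ \ (i\in I,\ \eta_i=0).\tag{3.8}$$
To see this, take $X=X^*$ in (3.5). The point $X^*$ remains a solution if $s_i$ is changed slightly for $i\notin I$. It also remains one if $s_i$ is increased by $t$ for $i\in I$ with $\eta_i=0$, and then $\Delta\ge t$. This proves the assertions on $\xi$. For $i\in I$, we may replace $b$ by $b+t\nabla_yG_i(X^*)$ whenever $t\ge-\eta_i$. Thus $\langle w,\nabla_yG_i(X^*)\rangle\le0$, with equality if $\eta_i>0$. This gives $w\in\mathscr C$.

The following result says that $w$ is spread over the whole critical cone, so that it typically misses a thinner face.

**Proposition 3.7.** *For almost every $(\pi,v)\in\mathscr P$, if $w$ belongs to $Z=\operatorname{span}(\Lambda-y^*)$, then $\dim\Lambda=\dim\mathscr C$.*

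*Proof.* Suppose that the exceptions form a set $D$ of positive measure. We may assume that Proposition 3.6 holds on $D$.

At a point of $D$, choose a multiplier whose support $J$ indexes independent gradients. Then $\mathscr C\subset\ker\nabla_yG_J(X^*)$. By $(R_2)$, the system
$$L(a,y,\eta_J)=b,\qquad G_J(a,y)=s_J$$
locally defines $y=Y(a,\pi)$ and $\eta_J$ as $C^2$ functions. Differentiating the system shows that $\ker\nabla_bY=\operatorname{range}\nabla_yG_J^\top$. Therefore
$$\mathscr C\subset\operatorname{range}\nabla_bY(a^*,\pi)^\top.\tag{3.9}$$
Countably many such local solutions suffice, by Lindelöf's theorem. After shrinking $D$, we may assume that $J$, $Y$ and the constant in Lemma 2.1 are fixed on $D$. We may also assume that, for each $(\pi,v)\in D$, the section of $D$ at $v$ has density one at $\pi$.

Fix $\pi$ and a compact set $E$ of positive measure with $\{\pi\}\times E\subset D$. Apply Lemma 2.2 to $H(X)=y-Y(a,\pi)$. We obtain $v\in E$ and a set of positive measure of vectors $\gamma\in\mathbb R^d$ such that $v'=v+\nabla H(X^*)^\top\gamma$ lies in $E$ and has the same minimizer $X^*=X(\pi,v)$. Let $\zeta'=(w',\xi')$ belong to $v'$.

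For $(\pi',v)\in D$, put $X'=(a',y')=X(\pi',v)$. Testing $V(\pi',v')$ with $X'$ gives
$$V(\pi',v')-V(\pi,v')\le V(\pi',v)-V(\pi,v)+\langle\gamma,\nabla H(X^*)(X'-X^*)\rangle.$$
Since $y'=Y(a',\pi')$, (3.6) gives, approximately,
$$\begin{aligned}\nabla H(X^*)(X'-X^*)&=Y(a',\pi')-Y(a',\pi)+O(|X'-X^*|^2)\\&=\nabla_\pi Y(a^*,\pi)(\pi'-\pi)+o(|\pi'-\pi|).\end{aligned}$$
Hence $\zeta'=\zeta+\nabla_\pi Y(a^*,\pi)^\top\gamma$. Both $w$ and $w'$ lie in $Z$, which depends only on $(X^*,\pi)$. So $\nabla_bY(a^*,\pi)^\top\gamma\in Z$ for a set of $\gamma$ of positive measure, and by linearity for all $\gamma$. By (3.9), $\mathscr C\subset Z$, a contradiction. ∎

**3.4. Proof of Theorem 3.3.** Fix a cell and a point $(\pi,v)$ at which Propositions 3.6 and 3.7 hold. For $X$ near $X^*$ with $a\in A$ and $y\in K_s(a)$, write
$$r=|X-X^*|,\quad\sigma=s-G(X),\quad\rho=\rho_\pi(X),\quad\Delta=\Delta(X,\pi).$$

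*Assertion 1.* We prove the stronger estimate
$$f_v(X)-f_v(X^*)\ge c_1(r^2+\Delta)-c_2\rho\qquad(c_1,c_2>0).\tag{3.10}$$
Let $\eta$ attain the minimum in (3.1). As $X\to X^*$, we have $\rho\to0$. By (3.3), $\eta$ stays bounded, and its cluster points are multipliers at $(X^*,\pi)$. For $i\notin I$, we have $\eta_i\le C\rho$.

Let $\eta'$ be the restriction of $\eta$ to $I$. Define $\pi'=(b',s')$ by
$$b'=L(X,\eta'),\qquad s'_i=G_i(X)\ \ (i\in I),\qquad s_i'=s_i\ \ (i\notin I).$$
Then $X\in M(\pi')$ and $|b'-b|\le C\rho$. Consequently,
$$\Delta(X,\pi')\ge\Delta-\sum_{i\in I}\sigma_i-C\rho.$$

Let $i\in I$. If some multiplier at $(X^*,\pi)$ vanishes at $i$, then $\xi_i\le-c$ by (3.8). Otherwise $\eta_i$ stays away from zero, and $\sigma_i\le C\rho$. In both cases, $-\xi_i\sigma_i\ge c\sigma_i-C\rho$. Therefore
$$\langle\zeta,\pi'-\pi\rangle\ge c\sum_{i\in I}\sigma_i-C\rho.$$
Finally, $|\pi'-\pi|\le\Delta+C\rho$. Inserting these three estimates in (3.5) gives (3.10).

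*(a) $\Rightarrow$ (b).* Let $I_+$ consist of those $i\in I$ for which $\nabla_yG_i(X^*)$ is orthogonal to $\mathscr C$. Every multiplier is supported in $I_+$. For $i\in I_+$ and $z\in\Lambda$, convexity gives
$$s_i\ge G_i(a^*,z)\ge s_i+\langle\nabla_yG_i(X^*),z-y^*\rangle=s_i.$$
Hence
$$G_i(a^*,\cdot)=s_i\quad\text{on }\Lambda\qquad(i\in I_+).\tag{3.11}$$

Choose $\bar e\in\operatorname{ri}\mathscr C$ with $|\bar e|\le1$. Then $\langle\nabla_yG_i(X^*),\bar e\rangle<0$ for $i\in I\setminus I_+$. Let $J\subset I_+$ index a basis of the span of the gradients in $I_+$ at $X^*$. Let $\bar e(X)$ be the projection of $\bar e$ onto $\ker\nabla_yG_J(X)$. Then $|\bar e(X)-\bar e|\le Cr$, and (3.4) gives
$$|\langle F(X)-b,\bar e(X)\rangle|+\sum_{i\in I_+}|\langle\nabla_yG_i(X),\bar e(X)\rangle|\le C\Delta.\tag{3.12}$$

Let $e$ attain the maximum in (3.1). It satisfies, up to $Cr$, the inequalities
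$$\langle\nabla_yG_i(X^*),e\rangle\le0\ \ (i\in I),\qquad\langle F(X^*)-b,e\rangle\le0.$$
These inequalities define $\mathscr C$, because a multiplier exists. By Hoffman's error bound, the projection $e_0$ of $e$ onto $\mathscr C$ satisfies $|e-e_0|\le Cr$. Also $|e_0|\le1$.

Fix $\kappa\in(0,1)$. The constants $C$ below do not depend on $\kappa$ or $t$. The possible vectors $e_0+\kappa\bar e$ lie in a compact subset of $\operatorname{ri}\mathscr C$, and hence in the convex hull of finitely many points of $\operatorname{ri}\mathscr C$. By (a), for all sufficiently small $t\in(0,\kappa]$,
$$y^*+t(e_0+\kappa\bar e)\in\Lambda,\quad\text{uniformly in }e_0.\tag{3.13}$$
Put $e'=e+\kappa\bar e(X)$ and $z=y+te'$. Since $\nabla_yG(X)e\le\sigma$, Taylor's formula gives
$$G_i(a,z)-s_i\le t\kappa\langle\nabla_yG_i(X),\bar e(X)\rangle+t^2W_i(X,e'),$$
where
$$W_i(X,e')=\int_0^1(1-\theta)\langle\nabla^2_{yy}G_i(a,y+\theta te')e',e'\rangle\,d\theta\ge0.$$

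For small $t$ and $r$, the constraints outside $I$ hold at $z$ by continuity. Those in $I\setminus I_+$ hold by the choice of $\bar e$. For $i\in I_+$, (3.11) and (3.13) show that $W_i$ vanishes at $(X^*,e_0+\kappa\bar e)$. Since $W_i$ is nonnegative and $C^2$, with bounds uniform in $t$, we get $W_i(X,e')\le Cr^2$.

By (3.12) and (3.2), $z$ is therefore within $Ct\kappa(\Delta+r^2)$ of $K_s(a)$. Using (3.12) again,
$$\varphi_\pi(X)\ge\langle F(X)-b,y-z\rangle-Ct\kappa(\Delta+r^2)\ge t\rho-Ct\kappa(\Delta+r^2).$$
Choose $\kappa$ with $c_2C\kappa\le c_1$, and then fix $t$. By (3.10), $\varphi_\pi$ is exact with $\beta=c_2/t$.

*(b) $\Rightarrow$ (c).* Choose the cell so small that the penalty inequality holds on it. Let $h\in\mathbb R^d$. By density, there are $t_k\downarrow0$ and
$$\pi_k=(b_k,s_k)=\pi+t_k(h,0)+o(t_k),\qquad s_k\le s,$$
along which $V(\cdot,v)$ has the gradient $\zeta$ and $X_k=(a_k,y_k)=X(\pi_k,v)\to X^*$. Note that $y_k\in K_s(a_k)$.

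Let $z_k$ attain $\varphi_\pi(X_k)$. Along a subsequence, $z_k\to z\in\Lambda$. By (3.2), $z_k$ is within $o(t_k)$ of $K_{s_k}(a_k)$. Since $y_k\in S_{\pi_k}(a_k)$, it follows that $\langle F(X_k)-b_k,y_k-z_k\rangle\le o(t_k)$. Hence
$$\varphi_\pi(X_k)\le t_k\langle h,y^*-z\rangle+o(t_k).$$
Exactness gives $V(\pi_k,v)-V(\pi,v)\ge-\beta\varphi_\pi(X_k)$, so $\langle w,h\rangle\ge\beta\langle h,z-y^*\rangle$. Since $h$ is arbitrary and $\Lambda$ is compact and convex, separation yields
$$w\in\beta(\Lambda-y^*).\tag{3.14}$$
Proposition 3.7 now gives (c).

*Assertion 3.* Assume (c). Then $\Lambda$ has nonempty interior in $y^*+\operatorname{span}\mathscr C$. Identity (3.11) did not use (a), and by analyticity it extends to this whole affine space. For $e\in\operatorname{ri}\mathscr C$ and small $t>0$, the constraints outside $I_+$ hold strictly at $y^*+te$. Thus $y^*+te\in\Lambda$, and (a) follows. ∎

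## 4. Necessary Optimality Conditions

We now derive a maximum principle that does not depend on the shape of the follower's set.

**Theorem 4.1.** *Assume $(H_1)$, $(H_1')$ and $(H_2)$. Let $(\pi,v)\notin\mathscr N$, and let $(x^*,y^*)$ be a regular local minimizer with control $u^*$. There are $w\in\mathscr C$ and $\xi\in\mathbb R^q$ such that, for every multiplier $\eta$ of the follower, some $(p,\mu,\tau)$ satisfies $(P_1)$–$(P_4)$ and*

- $(P_5)$ *the transversality condition*
$$-R(t_f)=\tau\big(\nabla_af_v(X^*)-\nabla_aL(X^*,\eta)^\top w-\nabla_aG(X^*)^\top\xi\big);$$
- $(P_6)$ *the multiplier condition*
$$\nabla_yf_v(X^*)=\nabla_yL(X^*,\eta)^\top w+\nabla_yG(X^*)^\top\xi;$$
- $(P_7)$ *the sign conditions $\xi_i=0$ for $i\notin I$, and $\xi_i<0$ for $i\in I$ with $\eta_i=0$.*

*If $\varphi_\pi$ is exact, the choice can be made so that, for all large $\beta$, we have $z=y^*+w/\beta\in\Lambda$, $\eta_1=\tau(\beta\eta-\xi)\ge0$, and*
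$$\begin{aligned}-R(t_f)&=\tau\big(\nabla_af_v+\beta[\nabla_aF^\top(y^*-z)-\nabla_aG(a^*,z)^\top\eta]\big)+\nabla_aG^\top\eta_1,\\ 0&=\tau\big(\nabla_yf_v+\beta[\nabla_yF^\top(y^*-z)+F-b]\big)+\nabla_yG^\top\eta_1.\end{aligned}\tag{4.1}$$
*Functions without arguments are evaluated at $X^*$.*

*Proof.* Take $(w,\xi)$ from Proposition 3.6. Then (3.8) gives $w\in\mathscr C$ and $(P_7)$. Put
$$\Pi(X)=\big(L(X,\eta),\ G(X)+s-G(X^*)\big).$$
Every $X$ near $X^*$ with $a\in A$ belongs to $M(\Pi(X))$. Hence (3.5) gives
$$\langle\ell,X-X^*\rangle\ge-o(|X-X^*|)\quad\text{on }A\times\mathbb R^d,\qquad\ell=\nabla f_v-\nabla L(X^*,\eta)^\top w-\nabla G^\top\xi.$$
So $\ell_y=0$, which is $(P_6)$, and $-\ell_a$ is a Fréchet normal to $A$ at $a^*$. By [22, Theorem 6.11], every Fréchet normal is the gradient of a $C^1$ function that attains its maximum over the set at the given point. Thus some $C^1$ function $\Phi$ with $\nabla\Phi(a^*)=\ell_a$ attains its minimum over $A$ at $a^*$. Then $x^*$ locally minimizes $\Phi(x(t_f))$ over $\mathscr X$, and Theorem 2.5 gives $(P_1)$–$(P_5)$.

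Suppose that $\varphi_\pi$ is exact, and choose the cell as in the proof of (3.14). For large $\beta$, we have $z\in\Lambda$ by (3.14) and $\beta\eta\ge\xi$ by $(P_7)$. The function
$$X\mapsto\langle\eta,\ G(a,y+w/\beta)-G(X)-\nabla_yG(X)w/\beta\rangle$$
is nonnegative by convexity and vanishes at $X^*$ by (3.11). Its gradient at $X^*$ is therefore zero, that is,
$$\nabla L(X^*,\eta)^\top w=\nabla F^\top w+\beta\big(\nabla G(a^*,z)-\nabla G(X^*)\big)^\top\eta.$$
The vector $\eta$ is a multiplier of the convex program $\min_{K_s(a^*)}\langle F(X^*)-b,\cdot\rangle$, so it serves at every solution. In particular, $\nabla_yG(a^*,z)^\top\eta=b-F(X^*)$. Substituting these two identities in $(P_5)$ and $(P_6)$ gives (4.1). ∎

**Remark 4.2.** Conditions (4.1) are the transversality and multiplier conditions of [4, Theorem 4.2], with one point $z$ in place of a convex combination. The auxiliary problem in the proof has the leader's own dynamics and a free endpoint. Consequently, any strengthening of $(P_1)$ for such problems applies under its own hypotheses. This includes the nondegeneracy theorem of [23] used in [4].

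**Example 4.3.** On $[0,1]$, let $\dot x=u\in[-1,1]$, $x(0)=0$ and $x(t)\le\frac12$. Take
$$F(a,y)=y-(a,0),\qquad f(a,y)=y_1+y_2-\tfrac a2,$$
and let $(\pi,v)$ be small. The follower projects $(a,0)+b$ onto $K_s$. In both cases below, minimizers exist and all solutions are regular.

(i) Let $K=[0,1]\times[-1,1]$, with $G_1=-y_1$. The follower chooses $y=(\max\{a+b_1,-s_1\},b_2)$, and the leader steers to the kink $a^*=-b_1-s_1$. At $y=y^*+(t,0)$, the gap is $t^2$, while the distance to $S_\pi(a^*)$ is $t$. So the error bound of [4, Definition 3.5] fails for every small $(\pi,v)$. At $y=y^*-(0,t)$, the follower's cost $\frac12|y-(a^*,0)-b|^2$ exceeds its minimum by $t^2/2$, while $f_v$ drops by about $t$. So the value function penalty is never exact here. Nevertheless, Corollary 3.4 shows that the gap function is exact for almost every small $(\pi,v)$.

(ii) Let $G=|y-(2,0)|^2-1$. Now $y^*$ is near $(1,0)$, $\Lambda=\{y^*\}$, and $\mathscr C$ is a line. The conditions of [4, Theorem 4.2] reduce to $(P_1)$–$(P_4)$ and (4.1) with $z=y^*$. The vectors $F-b$ and $\nabla_yG$ are parallel and nearly horizontal, whereas $\nabla_yf_v$ is near $(1,1)$. Thus $\tau=\eta_1=0$. It follows that $R(1)=0$ and $R(t)=-\mu([t,1])$ for $t<1$.

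If $\mu\ne0$, then $x^*$ reaches $\frac12$. But $(P_3)$ forces $u^*=-1$ until it first does so, which is impossible. Hence all multipliers vanish, and those conditions fail for every small $(\pi,v)$. Theorem 4.1 still applies for almost every small $(\pi,v)$.

## 5. Discussion

The comparison between the gap function and the value function in [4, Section 5] can now be made precise for almost all data. The additional terms $\nabla F^\top(y^*-z)$ in (4.1) represent the adjoint vector $w$, through $w=\beta(z-y^*)$. This vector lives in $\mathscr C$, but the gap function can represent it only inside the cone generated by $\Lambda-y^*$. For polytopes the two cones coincide, and Example 4.3(i) shows a real advantage over the value function. If the face has lower dimension than $\mathscr C$, Proposition 3.7 shows that $w$ typically lies outside its span. The linearized gap avoids this obstruction.

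The null set in Theorem 3.3 cannot be removed. In [6, Example 1], exactness fails for a strongly monotone follower on an interval. In the other direction, a constant cost makes the gap function exact on any set. Our last example shows that $(R_2)$ cannot be dropped, even for a monotone follower on an interval.

**Example 5.1.** Choose a continuous $h:[-1,1]\to[-\frac18,\frac18]$ such that
$$\liminf_{t\downarrow0}\frac{h(b+t)-h(b)}{t}=-\infty\quad\text{for almost every }b.$$
A rescaled Brownian path has this property, by the law of the iterated logarithm and Fubini's theorem. Let $A_0$ be the graph of $h$. Let $\vartheta\ge0$ be a smooth function on $\mathbb R^2$ with zero set $A_0$ and $|\nabla\vartheta|\le1$. On $[0,1]$, consider
$$\dot x=u,\quad|u|\le2,\quad x(0)=0,\quad\vartheta(x(t))\le3(1-t).$$
Every final state lies in $A_0$, and each $a\in A_0$ is reached by $x(t)=ta$. After rescaling, the same construction realizes any nonempty compact set as a set of final states.

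Take $K=[-1,1]$, $F(a,y)=a_1$ and $f(a,y)=a_2+y^2$, and let $(\pi,v)$ be small. If $a_1\ne b$, the follower chooses an endpoint of $K_s$, and the cost exceeds $\frac12$. If $a_1=b$, every $y\in K_s$ is a solution. Hence a global minimizer is given by $x^*(t)=t(b,h(b))$ and $y^*=-v_3/2$.

Here $\Lambda=K_s$ and $\mathscr C=\mathbb R$, so $(R_1)$ and (a) hold, while $(R_2)$ fails. We have
$$\rho_\pi(a,y^*)\le\varphi_\pi(a,y^*)\le2|a_1-b|.$$
Exactness of either function, tested on the trajectories $ta$, would give $h(a_1)-h(b)\ge-C|a_1-b|$ near $b$. This is false for almost every $b$. So neither function is exact, for almost every small $(\pi,v)$.

## 6. Conclusions

For almost every shift and tilt of the data, we studied exactness of the gap penalty at regular local minimizers of a generalized bilevel optimal control problem. When the follower's constraints are real analytic in its own variable, exactness is equivalent to equality of the dimensions of the exposed face and the critical cone. The leader's control system matters only through the location of the minimizer. The linearized gap is exact at all these minimizers, and under $(H_1')$ they satisfy a maximum principle without a calmness assumption. For constraints that are smooth but not analytic, we proved (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Whether these conditions are equivalent almost everywhere in that case remains open.
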